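# FINITE-SAMPLE LIMITS ON THE WIDTH OF CONFIDENCE ENVELOPES FOR MONOTONE DENSITIES

Claude

*Autonomous unpublished manuscript*

We give a lower bound, at each individual density and sample size, on the $L_p$ width of any envelope with simultaneous confidence level $1-\alpha>1/2$ for all decreasing densities. Width is measured on a fixed compact interval strictly inside the support. One explicit envelope, built from translates of the Grenander estimate, attains the bound within a constant factor for every $p\in[1,\infty]$ other than 2, and within a further factor $(\log\log n)^{1/2}$ for $p=2$. The constant depends on the density only through a lower bound for it near the interval. If the density is smooth apart from finitely many cusps of unknown position and order $\varrho\in(0,1)$, the maximal width is $O(n^{-\varrho/(1+2\varrho)})$, without the logarithm in the rate of Hengartner and Stark. The minimax $L_p$ width over all decreasing densities has order $(\log n/n)^{1/3}$ for $p\le3$ and $n^{-1/p}$ for $3<p<\infty$. At $p=3$, the size of the logarithmic term is governed by the information dimension of the measure $-df$, when that dimension exists. No envelope derived from a distribution-free confidence region attains either logarithm-free rate uniformly in the position of a cusp or jump.

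## 1. Introduction

Monotonicity alone permits finite-sample confidence statements about an entire density. Hengartner and Stark [9] obtained such statements by optimizing over a distribution-free confidence region for the distribution function, in the spirit of Donoho [4]. With a suitable bandwidth, their envelope has width of order $(\log n/n)^{\varrho/(1+2\varrho)}$ at a point with Lipschitz exponent $\varrho$. Its $L_p$ width is of order $(\log n/n)^{1/3}$ once a set of small measure is discarded. They attribute the logarithm to simultaneous coverage, and deduce optimality from the minimax bound of Khas'minskii [11].

Dümbgen [5, 6] developed multiscale versions that need no bandwidth. For white noise, [6] also identifies constants at smooth functions; see [3] for several dimensions, and [16] for bands around the isotonic estimate. These methods pay a logarithm on every short interval. The known lower bounds show that this is necessary at some functions, including smooth strictly monotone ones. They do not say at which densities it is necessary. For a confidence interval at one point, Cai, Low and Xia [2] found the best length at each monotone regression function, but multiplicity plays no part in that problem.

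We determine here how narrow an envelope can be at a given density, even if it is designed with that density in mind. The price of simultaneity turns out to be the logarithm of the number of places where the density is comparably steep, and this number can be bounded from the data. The main interest is in $2<p\le\infty$, where a few steep places can dominate the width. We know of no earlier envelope that is optimal density by density in these norms.

*Assumptions and conditions.*

A1. $X_1,\dots,X_n$, $n\ge16$, are iid with density $f\in\mathscr M$, the set of nonincreasing functions on $(0,\infty)$ with integral 1.

A2. $T$ is a nondegenerate compact interval in $(0,\infty)$. We choose the unit of length so that $T=[1,b]$. Since $xf(x)\le1$, this gives $f\le1$ on $T$.

A3. $0<\alpha<1/2$.

Lower bounds at a particular $f$ also require, for some $\beta\in(0,1)$:

P. $f(b+\beta)\ge\beta$.

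An *envelope* is a pair $\gamma=(\gamma^-,\gamma^+)$ of jointly measurable random functions with

$$\mathbf P_g\{\gamma^-(x)\le g(x)\le\gamma^+(x),\ \forall x\in T\}\ge1-\alpha\qquad\text{for all }g\in\mathscr M. \tag{1}$$

Put $\Delta=(\gamma^+-\gamma^-)_+$ and $R_p(\gamma,f)=\mathbf E_f\|\Delta\|_{L_p(T)}$. Lebesgue measure is written $|\cdot|$. Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ depend only on $\alpha$, $b$, $p$ and, where P is assumed, $\beta$.

## 2. A lower bound for the width

The letter $u$ always denotes one of the *heights* $1,\frac12,\frac14,\dots$. A change of size $u$ in the density becomes visible on intervals of length about

$$\ell_u\equiv1/(nu^2).$$

Set $f=\infty$ on $(-\infty,0]$, and define

$$r(x,u)\equiv\inf\{s\ge0:f(x-s)-f(x+s)\ge u\},\qquad A(u,s)\equiv\{x\in T:r(x,u)\le s\}. \tag{2}$$

The function $r$ is nondecreasing in $u$ and 1-Lipschitz in $x$. Call $s$ *admissible* for $u$ if

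$$s\le\ell_u\log\bigl(e+|A(u,s)|/\ell_u\bigr). \tag{3}$$

In particular, $\ell_u$ is admissible. Roughly, (3) says that there are enough steep places for a change of height $u$ and length $s$ to hide among them. Define

$$V(u)\equiv\sup\{|A(u,s)|:s\text{ admissible for }u\},$$

$$W_p\equiv\Bigl(\sum_uu^pV(u)\Bigr)^{1/p},\qquad W_\infty\equiv\max\{u:V(u)>0\}. \tag{4}$$

**THEOREM 2.1.** *Suppose $f$ satisfies* P. *For every envelope and every height $u$,*

$$\mathbf P_f\bigl\{|\{x\in T:\Delta(x)\ge cu\}|\ge cV(u)\bigr\}\ge c. \tag{5}$$

*Consequently $R_p(\gamma,f)\gtrsim W_p$ for $1\le p\le\infty$.*

The proof is in the Appendix. We record four properties of the benchmark.

**LEMMA 2.2.** *Let $f\in\mathscr M$ and $t\ge0$.*

(a) *$W_p\gtrsim n^{-1/2}$ for $1\le p\le\infty$.*

(b) *For $p<\infty$, $\sum_uu^p|A(u/8,t\ell_u)|\lesssim(1+t)^{p/2}W_p^p$.*

(c) *For each $\kappa>0$ there is a dyadic $\varepsilon\le1/16$, depending only on $\kappa$, such that $|A(u/8,t\ell_u)|\le V(\varepsilon u)+\ell_ue^{\kappa t}$.*

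(d) *For $p<\infty$, $W_\infty^{p-2}/n\lesssim W_p^p$. If $u\ge16W_\infty$, then $r(x,u/8)\ge(u/2W_\infty)^2\ell_u$ on $T$.*

PROOF. (a) Since $r\le b$ on $T$, we have $V(u)=|T|$ whenever $\ell_u\ge b$.

(b) If $k\ge3$ is the least integer with $4^k\ge t$, then $|A(u/8,t\ell_u)|\le V(2^{-k}u)$.

(c) Choose $\varepsilon$ so that $\varepsilon^2t\le\log(e+\varepsilon^2e^{\kappa t})$ for all $t$. This is automatic for $t\le\varepsilon^{-2}$, and for larger $t$ the right side is at least $\kappa t-\log t$. If $|A(u/8,t\ell_u)|>\ell_ue^{\kappa t}$, then $t\ell_u$ is admissible for $\varepsilon u$.

(d) Let $v=W_\infty$. If $V(v)<\ell_v$, then (3) shows that $A(v,2\ell_v)$ is nonempty. Hence $V(v/2)\ge|A(v/2,4\ell_v)|\ge\min(\ell_v,|T|)\gtrsim\ell_v$, by (a). In either case $W_p^p\gtrsim v^p\ell_v$. For the second assertion, $V(2v)=0$ and continuity give $r(x,2v)\ge\ell_{2v}$ on $T$. ∎

## 3. An envelope that attains the bound

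Let $\hat f$ be the Grenander estimate, the left derivative of the least concave majorant of the empirical distribution function $F_n$. Set $\hat f=\infty$ on $(-\infty,0]$, and define $\hat r$ from $\hat f$ as in (2).

Let $\mathscr U$ be the set of heights $u\ge n^{-1/2}$. For $u\in\mathscr U$, let $\mathscr G_u$ consist of the endpoints of $\lceil|T|/\ell_u\rceil$ equal subintervals of $T$. We count the steep places of $\hat f$ by

$$\hat Z_u\equiv\sum_{x\in\mathscr G_u}\exp\Bigl(-\frac{\hat r(x,u/2)}{128\,\ell_u}\Bigr),\qquad\hat S_u\equiv1+\sum_{u'\ge u}\hat Z_{u'}. \tag{6}$$

Put $m_u=nu^2\,\#\mathscr G_u$, $M_u=\min(\hat S_u,m_u)$ and $d_u=31\,\ell_u\log(21M_u/\alpha)$. The envelope is

$$\hat\gamma^+(x)\equiv1\wedge\min_{u\in\mathscr U}\{\hat f(x-d_u)+2u\},\qquad\hat\gamma^-(x)\equiv0\vee\max_{u\in\mathscr U}\{\hat f(x+d_u)-2u\}. \tag{7}$$

Using $m_u$ alone would amount to the multiscale calibration of [7]. The use of $\hat S_u$ resembles a Bonferroni correction with an estimated number of true hypotheses [14].

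**THEOREM 3.1.** *The pair $\hat\gamma$ satisfies* (1).

**THEOREM 3.2.** *For every $f\in\mathscr M$,*

$$R_p(\hat\gamma,f)\lesssim W_p\quad(1\le p\le\infty,\ p\ne2),\qquad R_2(\hat\gamma,f)\lesssim(\log\log n)^{1/2}\,W_2.$$

*Hence, under* P *and for $p\ne2$, $R_p(\hat\gamma,f)\le C\inf_\gamma R_p(\gamma,f)$, the infimum being over all envelopes.*

Theorem 3.2 is proved in the Appendix. Both theorems rest on a version of the familiar tail bound for the inverse of $\hat f$ (compare [8]).

**LEMMA 3.3.** *Let $y,z,d,\delta>0$. If $f(y)\le z-\delta$, then $\mathbf P\{\hat f(y+d)\ge z\}\le e^{-nd\delta^2/2z}$. If $f(y)\ge z$, then $\mathbf P\{\hat f(y-d)\le z-\delta\}\le e^{-nd\delta^2/2z}$.*

PROOF. Let $U_n$ be the uniform empirical distribution function, and let $h(\lambda)=\lambda\log\lambda-\lambda+1\ge(\lambda-1)^2/(2\max(\lambda,1))$. By Wellner [15], the events

$$\Bigl\{\sup_{q\le v\le1}U_n(v)/v\ge\lambda\Bigr\}\ \ (\lambda>1),\qquad\Bigl\{\inf_{q\le v\le1}U_n(v)/v\le\lambda\Bigr\}\ \ (\lambda<1)$$

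each have probability at most $e^{-nqh(\lambda)}$.

If $\hat f(y+d)\ge z$, some vertex $w\ge y+d$ of the majorant has $F_n(w)-F_n(y)\ge z(w-y)$. The probability of $(y,w]$ is at most $(z-\delta)(w-y)$. After the probability integral transformation, the first bound applies with $q=(z-\delta)d$ and $\lambda=z/(z-\delta)$.

If $\hat f(y-d)\le z-\delta$, some vertex $w<y-d$ has $F_n(y)-F_n(w)\le(z-\delta)(y-w)$. The probability of $(w,y]$ is at least $z(y-w)$. The second bound applies with $q=zd$ and $\lambda=1-\delta/z$. When these parameters are out of range, the event in question has probability zero. ∎

Fix $x\in T$ and write $r=r(x,u)$. At distances less than $r$ from $x$, $f$ is within $u$ of $f(x)$. Lemma 3.3, with $\delta=u$ and $z\le3$, therefore gives for every $d>-r$

$$\mathbf P\{\hat f(x+d)\ge f(x)+2u\ \text{ or }\ \hat f(x-d)\le f(x)-2u\}\le2e^{-(r+d)/6\ell_u}. \tag{8}$$

Next let $s>r$ and $z_1=f(x+s)$, so that $f(x-s)\ge z_1+u$. Apply the lemma with $\delta=u/4$. Except with probability $2e^{-d/64\ell_u}$, we have $\hat f(x+s+d)<z_1+u/4$ and $\hat f(x-s-d)>z_1+3u/4$. Letting $s\downarrow r$,

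$$\mathbf P\{\hat r(x,u/2)>r+d\}\le2e^{-d/64\ell_u},\qquad d>0. \tag{9}$$

PROOF OF THEOREM 3.1. Put $w_{x,u}=e^{-r(x,u)/6\ell_u}$, $Z_u=\sum_{x\in\mathscr G_u}w_{x,u}$ and $S_u=1+\sum_{u'\ge u}Z_{u'}$. Comparison with integrals gives $\sum_uZ_uS_u^{-2}\le1$ and $\sum_uZ_uS_u^{-3/2}\le2$.

Let $\sigma_u=6\log(8\min(S_u^2,m_u)/\alpha)$, which is not random. Over all $u\in\mathscr U$ and $x\in\mathscr G_u$, the events in (8) with $d=\sigma_u\ell_u$ have total probability at most

$$\frac\alpha4\sum_{u\in\mathscr U}\Bigl(\frac{Z_u}{S_u^2}+\frac1{nu^2}\Bigr)\le\frac{2\alpha}3.$$

If none occurs, and $d_u\ge(\sigma_u+1)\ell_u$ for all $u$, then monotonicity extends the bounds from the grids to $T$, and $\hat\gamma$ covers $f$.

To compare $d_u$ with $\sigma_u$, put $\xi_{x,u}=(\hat r(x,u/2)-r(x,u))_+/(128\ell_u)$. By (9), $\mathbf Ee^{\xi_{x,u}}\le3$. Thus

$$Y\equiv1+\sum_{u\in\mathscr U}S_u^{-3/2}\sum_{x\in\mathscr G_u}w_{x,u}e^{\xi_{x,u}}$$

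has mean at most 7. Each term of (6) is at least $w_{x,u}e^{-\xi_{x,u}}$, so the Cauchy–Schwarz inequality gives $S_u^2\le\hat S_u\cdot YS_u^{3/2}$ for every $u$. With probability at least $1-\alpha/3$, $Y\le21/\alpha$. Then $S_u\le(21\hat S_u/\alpha)^2$ for all $u$, and so $\sigma_u\le30\log(21M_u/\alpha)\le d_u/\ell_u-1$. ∎

## 4. Cusps, singular densities and jumps

**4.1. Isolated cusps.** The logarithm in Corollary 7.2 of [9] disappears when only finitely many points have exponent $\varrho<1$.

**COROLLARY 4.1.** *Let $0<\varrho<1$ and let $\mathscr Y$ be a finite nonempty set. Suppose that on a neighborhood of $T$, $f\in\mathscr M$ is continuous and satisfies $|f'(x)|\le L\operatorname{dist}(x,\mathscr Y)^{\varrho-1}$ off $\mathscr Y$. Then*

$$R_\infty(\hat\gamma,f)\lesssim n^{-\varrho/(1+2\varrho)},$$

*with a constant depending also on $\varrho$, $L$, $\#\mathscr Y$ and the neighborhood.*

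PROOF. Let $u\ge n^{-\varrho/(1+2\varrho)}$, so that $\ell_u^\varrho\le u$, and let $s=t\ell_u$ be admissible. Then $t\lesssim\log n$, so $s$ is uniformly small for large $n$.

If $x\in A(u,s)$ is at distance $D\ge4s$ from $\mathscr Y$, then $u\lesssim sD^{\varrho-1}$, whence $D\lesssim t^{1/(1-\varrho)}\ell_u$. Thus $|A(u,s)|/\ell_u\lesssim t+t^{1/(1-\varrho)}$, and (3) forces $t\lesssim1$. Since $f$ is Lipschitz with exponent $\varrho$, $A(u,s)$ is empty unless $u\lesssim\ell_u^\varrho$. Hence $W_\infty\lesssim n^{-\varrho/(1+2\varrho)}$. ∎

**4.2. The critical exponent.** Let $\delta_1,\dots,\delta_k$ be the amounts by which $f$ falls across $k$ equal subintervals of $T$. Define the entropy $H(k)=\sum_i\delta_i\log(1/\delta_i)$.

**COROLLARY 4.2.** *For every $f\in\mathscr M$,*

$$cH(\lceil n^{1/6}\rceil)-C\le nW_3^3\le C(1+H(n)). \tag{10}$$

*If* P *holds and $H(k)/\log k\to D$, then all limit points of $(n/\log n)R_3(\hat\gamma,f)^3$ and of $(n/\log n)\inf_\gamma R_3(\gamma,f)^3$ lie in $[cD,CD]$.*

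Inequality (10) is proved in the Appendix; the rest follows from Theorems 2.1 and 3.2. The number $D$ is $f(1)-f(b)$ times Rényi's [13] information dimension of the normalized measure $-df$ on $T$. That dimension is 1 for absolutely continuous $f$, 0 for a sum of jumps, and $\log2/\log3$ for Cantor's function.

**4.3. Minimax width.**

**COROLLARY 4.3.** *The quantity $\inf_\gamma\sup_{f\in\mathscr M}R_p(\gamma,f)$ has order $(\log n/n)^{1/3}$ for $1\le p\le3$, and order $n^{-1/p}$ for $3<p<\infty$. The envelope $\hat\gamma$ attains both rates.*

PROOF. For $p\le3$, the upper bound follows from (10), $H(n)\le1+\log n$ and Hölder's inequality.

For $p>3$, note that $(f\wedge2)(x-2s)-(f\wedge2)(x+2s)$ has integral $8s$ over $\mathbf R$ and is at least $u$ on $A(u,s)$. Together with (3), this gives

$$|A(u,s)|\le8s/u,\qquad s\le s_u\equiv C\ell_u\log(e/u)\quad\text{for admissible }s. \tag{11}$$

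Hence $nW_p^p\lesssim\sum_uu^{p-3}\log(e/u)\lesssim1$.

For the lower bounds, apply Theorem 2.1 to two fixed densities satisfying P. One that is linear with negative slope near $T$ has $V(u)=|T|$ for $u\le c(\log n/n)^{1/3}$. One with a jump of size at least $u$ inside $T$ has $V(u)\gtrsim1/n$. ∎

REMARK. For monotone densities, the rate in Corollary 7.3 of [9] can therefore be attained with no exceptional set exactly when $p\le3$.

## 5. Distribution-free confidence regions

Call an envelope *pivotal* if there is a Borel set $B\subset[0,1]^n$, of measure at least $1-\alpha$, such that the envelope contains every $g\in\mathscr M$ whose distribution function satisfies $(G(X_1),\dots,G(X_n))\in B$. The envelopes of [9] are pivotal for any nonrandom bandwidth. So are those obtained from Kolmogorov–Smirnov regions, or from multiscale regions based on uniform order statistics such as [12].

For $0\le\varrho<1$ and $y$ in the middle third of $T$, let $f_y$ be the density on $(0,b+1]$ proportional to

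$$2-\operatorname{sgn}(x-y)\,|x-y|^\varrho/(b+1).$$

It has a cusp at $y$ if $\varrho>0$, and a jump if $\varrho=0$.

**THEOREM 5.1.** *Fix $\varrho\in[0,1)$ and $p\in[1,\infty]$. There is $c>0$, depending also on $\varrho$, such that for all large $n$ every pivotal envelope satisfies*

$$\sup_yR_p(\gamma,f_y)\ge c\,(\log n/n)^{(\varrho+1/p)/(1+2\varrho)}.$$

PROOF. Let $h=(c_0\log n/n)^{1/(1+2\varrho)}$. Obtain $g_y\in\mathscr M$ by replacing $f_y$ on $[y-h,y+h]$ with its average there. Then $\|f_y-g_y\|_{L_p(T)}\gtrsim h^{\varrho+1/p}$.

If $X$ has density $f_y$, then $G_y(X)$ has density $1+\phi_y$ on $[0,1]$. Here $\int\phi_y=0$, $|\phi_y|\lesssim h^\varrho$, and $\phi_y$ is supported within $Ch$ of $F_y(y)$. The map $y\mapsto F_y(y)$ is continuous and strictly increasing, so we can choose $m\gtrsim1/h$ values of $y$ with disjoint supports.

The corresponding $n$-sample likelihood ratios are uncorrelated under the uniform law. Their average therefore has variance at most $m^{-1}\exp(Cnh^{1+2\varrho})$, which tends to zero if $c_0$ is small. For one of these $y$, then, $(G_y(X_i))_i\in B$ with $\mathbf P_{f_y}$-probability at least $1-\alpha-o(1)$. With probability at least $1-2\alpha-o(1)$, the envelope contains both $f_y$ and $g_y$. ∎

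Taking $p=\infty$ with $\varrho>0$, or $3<p<\infty$ with $\varrho=0$, shows that no pivotal envelope matches Corollary 4.1 or Corollary 4.3.

## 6. Discussion

**6.1. Weight functions.** Suppose $f/w$ is nonincreasing, where $w>0$ is known and $\int_0^xw<\infty$ for all $x$. The variables $\int_0^{X_i}w$ then have a nonincreasing density, to which our results apply. If $w$ is bounded away from 0 and $\infty$ on $T$, the widths on the two scales are comparable.

**6.2. Limitations.** The numerical constants in (7) were chosen for ease of proof. We claim no gain at moderate $n$, where one may intersect $\hat\gamma$ with the envelope of [9], using level $\alpha/2$ for each. We have not closed the gap of $(\log\log n)^{1/2}$ at $p=2$. The lower bounds hold a fortiori for envelopes valid over all unimodal densities, but the upper bounds use monotonicity.

## APPENDIX

**A.1. Proving Theorem 2.1.** We hide many small changes in $f$, using a sparse mixture as in Ingster [10]. We then compute the posterior probability that the envelope covers all of them.

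Put $\omega=(1-2\alpha)/4$. Fix $u$ with $V(u)>0$, and an admissible $s$ for which $A=A(u,s)$ has $|A|\ge V(u)/2$. Then $s>0$. Write $t=s/\ell_u$.

*Long intervals.* Suppose $s>s_0\equiv\min(1/16,\beta/2)$. Then (3) gives $u\lesssim n^{-1/2}$. Let $g\in\mathscr M$ be proportional to $f\cdot(1+\omega n^{-1/2}1_{(0,b]})$. Its $\chi^2$ distance from $f$ is at most $\omega^2/n$, so the two sample laws are within $\omega$ in total variation. By P, $g-f\ge\beta^3\omega n^{-1/2}/2$ on $T$. Both densities are covered with $\mathbf P_f$-probability at least $3\omega$, which proves (5). From now on $s\le s_0$.

*Perturbations.* Let $\zeta\le1/2$ be a constant chosen below. For $x\in A$ we have $f(x-2s)-f(x+2s)\ge u$.

- If $f(x-2s)\ge f(x)+u/2$, obtain $f_x$ by replacing $f$ on $(0,x]$ with $\max(f,f(x)+\zeta u)$.
- Otherwise, obtain $f_x$ by replacing $f$ on $[x,\infty)$ with $\min(f,f(x)-\zeta u)$.

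Then $f_x$ is nonincreasing and $|f_x(x)-f(x)|=\zeta u=\sup|f_x-f|$. The two functions differ only on an interval of length $2s$ with endpoint $x$, and both are at least $\beta$ there.

Say that $x$ is *missed* if $[\gamma^-(x),\gamma^+(x)]$ has no point within $\zeta u/2$ of $f_x(x)$. If $f$ is covered and $x$ is not missed, then $\Delta(x)\ge\zeta u/2$.

Suppose $g$ results from $k$ such perturbations whose intervals $(x-2s,x+2s)$ are disjoint. Then $g$ is nonincreasing. If $ks\le1/16$, then $|\int g-1|\le\zeta u/8$. In that case an envelope covering $g/\int g$ misses none of the $k$ points.

*Poissonization.* Observe a Poisson process of intensity $Kng$, and compute the envelope from $n$ of its points chosen at random. If there are fewer than $n$, report $[0,\infty]$. This covers $g/\int g$ with probability at least $1-\alpha$. Choose $K$, depending only on $\omega$, so that for $g=f$ there are fewer than $n$ points with probability at most $\omega$. Probabilities under $f$ then transfer to the iid model with loss at most $\omega$.

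Let $L_x$ be the Poisson likelihood ratio of $f_x$ to $f$, and put $\eta=2K\zeta^2/\beta$. Then

$$\mathbf E_fL_x^2=\exp\Bigl(Kn\!\int\!\frac{(f_x-f)^2}f\Bigr)\le e^{\eta t},\qquad\mathbf E_fL_x^{-1}=\exp\Bigl(Kn\!\int\!\frac{(f_x-f)^2}{f_x}\Bigr)\le e^{\eta t}. \tag{12}$$

We require $\eta\le1/20$.

*Large $t$.* In this step, $o(1)$ refers to $t\to\infty$, uniformly in everything but $b$. Divide the line into cells of length $4s$. Keep either the odd or the even cells, so that their intersection $A'$ with $A$ has $|A'|\ge|A|/2$. By (3), for large $t$,

$$m\equiv|A'|/4s\ge(e^t-e)/8t\ge e^{0.9t}.$$

Let $\pi=m^{-2/3}$. Independently in each retained cell $J$, with probability $\pi|A'\cap J|/4s$, plant the perturbation $f_x$ at a uniformly chosen $x\in A'\cap J$. The number $k$ planted satisfies $\mathbf E(ks)=sm^{1/3}\le|T|m^{-2/3}$. So under the mixture, with probability at least $1-\alpha-o(1)$, no planted point is missed.

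The likelihood ratio of the mixture to $f$ is $\prod_J\Lambda_J$, where

$$\Lambda_J=1+\frac\pi{4s}\int_{A'\cap J}(L_x-1)\,dx.$$

Under $f$ the factors are independent with mean 1. By (12), $\sum_J\operatorname{Var}\Lambda_J\le\pi^2me^{\eta t}=o(1)$. The mixture is therefore within $o(1)$ of $\mathbf P_f$ in total variation, and $\max_J\Lambda_J\le2$ with probability $1-o(1)$.

Given the process and the envelope, the choices in different cells are independent. Cell $J$ contains a missed planted point with conditional probability

$$p_J=\frac\pi{4s\Lambda_J}\int_{A'\cap J}1\{x\text{ missed}\}\,L_x\,dx.$$

It follows that

$$\mathbf E_f\exp\Bigl(-\sum_Jp_J\Bigr)\ge1-\alpha-o(1). \tag{13}$$

By (12) and Markov's inequality, with $\mathbf P_f$-probability $1-o(1)$ we have $L_x\ge e^{-t/10}$ on at least three quarters of $A'$. If also $\max_J\Lambda_J\le2$ and half of $A'$ is missed, then

$$\sum_Jp_J\ge\pi me^{-t/10}/8\ge e^{t/5}/8.$$

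So (13) shows that half of $A'$ is missed with probability at most $\alpha+\omega$, once $t$ exceeds some $t_0(\alpha,b)$. In the iid model, with probability at least $2\omega$, we then have $\Delta\ge\zeta u/2$ on a set of measure at least $|A|/4$.

*Small $t$.* Now fix $\zeta$ so that also $\eta t_0\le\omega^2$. For $t\le t_0$, (12) shows that the laws under $f_x$ and $f$ are within $\omega$ in total variation. Each $x\in A$ is therefore missed with probability at most $\alpha+\omega$. In the iid model, $\{x\in A:\Delta(x)\ge\zeta u/2\}$ has expected measure at least $2\omega|A|$. Its measure is thus at least $\omega|A|$ with probability at least $\omega$. This completes the proof of (5).

*Norms.* The case $p=\infty$ is immediate. For $p<\infty$, let $Y=\sum_uu^pV(u)1_u$, where $1_u$ indicates the event in (5). Then $\|\Delta\|_p^p\gtrsim Y$, $Y\le W_p^p$ and $\mathbf EY\ge cW_p^p$. Hence $\mathbf EY^{1/p}\ge\mathbf EY/W_p^{p-1}\ge cW_p$. ∎

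**A.2. Proving Theorem 3.2.** For $u\in\mathscr U$ put

$$\theta_u(x)=r(x,u/8)/\ell_u,\qquad\kappa_0=1/768,\qquad Q_u=\ell_u^{-1}\int_Te^{-\kappa_0\theta_u(x)}\,dx.$$

Applying (8) at height $u/8$ with $d=-r(x,u/8)/2$ gives

$$\mathbf P\{\hat r(x,u/2)<\theta_u(x)\ell_u/2\}\le2e^{-\kappa_0\theta_u(x)}. \tag{14}$$

The mesh of $\mathscr G_u$ is comparable to $\ell_u$, and $\theta_u$ varies by at most 1 between neighboring grid points. Therefore

$$\mathbf E\hat Z_u\lesssim Q_u,\qquad\mathbf EM_u\lesssim1+\sum_{u'\ge u}Q_{u'}. \tag{15}$$

We have $\ell_uQ_u=\int_0^\infty\kappa_0e^{-\kappa_0t}|A(u/8,t\ell_u)|\,dt$. Let $\varepsilon$ correspond to $\kappa=\kappa_0/2$ in Lemma 2.2(c). Parts (b)–(d) of that lemma give

$$\sum_uu^p\ell_uQ_u\lesssim W_p^p\quad(p<\infty), \tag{16}$$

$$Q_u\le V(\varepsilon u)/\ell_u+2,\qquad Q_u\le2e^{-c(u/W_\infty)^2}\ \text{ if }\varepsilon u>W_\infty. \tag{17}$$

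By (7), $\Delta\le1$, and $\Delta(x)>5u$ implies $\hat r(x,u/2)\le d_u$.

*The case $p=\infty$.* If $\sup_T\Delta>5u$, some grid point has $\hat r(x,u/2)\le d_u+\ell_u$. Then $\hat Z_u\ge cM_u^{-31/128}\ge c/M_u$. When $\varepsilon u>W_\infty$, (15) and (17) give $\mathbf EM_u\lesssim1$. So

$$\mathbf P\{\sup\nolimits_T\Delta>5u\}\lesssim\mathbf E(\hat Z_uM_u)^{1/2}\lesssim Q_u^{1/2}.$$

Summing over heights, $R_\infty\lesssim n^{-1/2}+W_\infty+\sum_{\varepsilon u>W_\infty}uQ_u^{1/2}\lesssim W_\infty$.

*Reduction for $p<\infty$.* Put $\tau_u=31\log(21\,\mathbf EM_u/\alpha)$. Markov's inequality gives $\mathbf P\{d_u\ge(\tau_u+t)\ell_u\}\le e^{-t/31}$. With (14), this yields $\mathbf P\{\Delta(x)>5u\}\le3e^{-\kappa_0\theta_u(x)}$ wherever $\theta_u(x)>4\tau_u$. Also,

$$\Delta^p\lesssim n^{-p/2}+\sum_{u\in\mathscr U}u^p1\{\Delta>5u\}.$$

By (16) and Lemma 2.2(a),

$$\mathbf E\int_T\Delta^p\lesssim W_p^p+\Sigma,\qquad\Sigma\equiv\sum_{u\in\mathscr U}u^p|A(u/8,4\tau_u\ell_u)|.$$

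By Jensen's inequality it suffices to bound $\Sigma$. Since $62\kappa_0<1/2$, Lemma 2.2(c) gives

$$|A(u/8,4\tau_u\ell_u)|\le V(\varepsilon u)+C\ell_u(\mathbf EM_u)^{1/2}. \tag{18}$$

*The case $2<p<\infty$.* Define $v\ge W_\infty$ by $v^{p-2}=\max(nW_p^p,W_\infty^{p-2})$. Lemma 2.2(d) shows that $v^{p-2}/n\lesssim W_p^p$. By (4), $V(\varepsilon u)/\ell_u\lesssim(v/u)^{p-2}$. So (15) and (17) give

$$\mathbf EM_u\lesssim1+(v/u)^{p-2}.$$

In particular, $\tau_u$ is bounded for $u\ge v$. By Lemma 2.2(d), the terms of $\Sigma$ with $u>C_1v$ vanish for a suitable constant $C_1$. For the remaining terms, (18) gives

$$\Sigma\lesssim W_p^p+\frac1n\sum_{u\le C_1v}u^{p-2}(v/u)^{(p-2)/2}\lesssim W_p^p.$$

*The case $p<2$.* Since $M_u\le m_u$, we have $\tau_u\lesssim\log(enu^2)$. Apply Lemma 2.2(c) with $\kappa$ so small that $e^{4\kappa\tau_u}\lesssim(nu^2)^{(2-p)/4}$. Then

$$\Sigma\lesssim W_p^p+n^{-p/2}\sum_{u\in\mathscr U}(nu^2)^{-(2-p)/4}\lesssim W_p^p.$$

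*The case $p=2$.* By (15) and (16), $\mathbf EM_u\lesssim1+nW_2^2$. If $nW_2^2\ge\log^2n$, then (18) gives $\Sigma\lesssim W_2^2+n^{-1}(\log n)(nW_2^2)^{1/2}\lesssim W_2^2$. Otherwise $\tau_u\lesssim\log\log n$, and Lemma 2.2(b) gives $\Sigma\lesssim W_2^2\log\log n$. ∎

**A.3. Proving Corollary 4.2.** Let $\varphi(y)=y\log(e/y)$, which is increasing and subadditive on $[0,1]$.

*Upper bound.* Take $s_u$ from (11), so that $V(u)\le|A(u,s_u)|$. For $x\in A(u,s_u)$, enlarge $[x-2s_u,x+2s_u]$ to the smallest interval with endpoints in $1+(|T|/n)\mathbf Z$, and give it the label $u$. Its length is $O(s_u)$, and $f$ falls by at least $u$ across it.

Going through the labels in decreasing order, select a maximal family with disjoint interiors. Every interval labeled $u$ meets a selected interval with label $u'\ge u$, and $s_{u'}\le s_u$. Hence $V(u)$ is at most $Cs_u$ times the number of selected intervals with label at least $u$. Therefore

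$$nW_3^3\lesssim\sum_{\text{selected}}\ \sum_{u\le u'}\varphi(u)\lesssim\sum_{\text{selected}}\varphi(u').$$

At most two selected intervals extend outside $T$. For each of the others, $\varphi(u')$ is at most the sum of $\varphi(\delta_i)$ over the subintervals it contains. The last sum is thus at most $3+H(n)$.

*Lower bound.* We may assume $n$ is large. Let $k=\lceil n^{1/6}\rceil$. Subintervals with $\delta_i<k^{-2}$ contribute $O(1)$ to $H(k)$. For any other subinterval $J$, let $\delta$ be the largest height not exceeding its $\delta_i$, and put $t=\frac12\log(e/\delta)$. Then $t\ell_\delta\le|J|$. We claim that

$$\sum_{u\le\delta}u^3|A(u,t\ell_u)\cap J|\gtrsim t\delta/n. \tag{19}$$

Let $v(x)$ be the largest $u\le\delta$ with $x\in A(u,t\ell_u)$. The left side of (19) is at least $\int_Jv^3$. Since $r$ is Lipschitz, $v(y)\ge v(x)/2$ when $|y-x|\le t\ell_{v(x)}$. This proves (19) if $v\ge\delta/2$ somewhere in $J$.

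Otherwise, for each $x\in J$, maximality shows that $f$ falls by less than $2v(x)$ across the interval $I_x$ with center $x$ and radius $t\ell_{v(x)}/4$. Thus $I_x$ does not contain $J$, and so one half of $I_x$ lies in $J$. Choose finitely many $I_{x_j}$ whose interiors cover $J$ with overlap at most two. Then $\delta\le2\sum_jv(x_j)$, while $\int_Jv^3\gtrsim(t/n)\sum_jv(x_j)$. This proves (19).

Now sum (19) over $J$. The sets $A(u,s)$ are nested in $s$, so the terms for which $t\ell_u$ is admissible total at most $W_3^3$. For the other terms, $|A(u,t\ell_u)|\le\ell_ue^t$. After grouping subintervals with the same $\delta$, these total at most

$$\frac1n\sum_\delta\sum_{u\le\delta}u\,(e/\delta)^{1/2}\lesssim\frac1n.$$

Hence $H(k)\lesssim1+nW_3^3$. ∎
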